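\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of the Threshold Price Theorem for Share Auctions
in Cooperative Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A relay can divide its power among competing users through a share auction.
For one amplify-and-forward relay, Huang, Han, Chiang and Poor stated that
their SNR auction and power auction have a unique Nash equilibrium above a
threshold price, and none otherwise. In this paper, we give a short proof
that never computes a best response. It treats both auctions at once, and
needs neither the regularity nor the low SNR assumption of the original. We
prove the statement at every price except at most one cutoff price per user,
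and show that it cannot hold without an exception. If indifferent users bid
zero, as in the original analysis, then the equilibrium is unique at all
prices above the threshold.
\end{abstract}

\section{Introduction}

In cooperative transmission, a relay forwards what it overhears from a source
and so gives the destination a second copy of the signal \cite{Laneman}. When
several users share the relay, its power has to be rationed. In \cite{HBH},
the authors study share auctions with a reserve bid and a posted price for
spectrum sharing. In \cite{HHCP}, Huang, Han, Chiang and Poor adapt these
auctions to a relay, where the users' rate increases are not concave. Their
central result is a threshold theorem for the existence and uniqueness of the
Nash equilibrium (NE): Theorem~2 of \cite{HHCP} for the SNR auction, and
Theorem~4 for the power auction at low SNR. The journal version is
\cite{JSAC}, and multiple relays are treated in \cite{Multi}. In \cite{Ding},
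the authors analyze a related auction for an energy harvesting relay, using
an explicit best response and a contraction argument.

The proofs are omitted from \cite{HHCP}, and the shortest argument we know is
the one outlined in \cite[Sec.~3.1]{Multi}. It first finds each user's best
response in closed form. This takes two critical prices per user, one of them
the root of a transcendental equation, and a case analysis according to their
order. It then reads off from the formula that demand falls with the price,
and compares the total demand with the relay's power. The power auction needs
a second calculation, which \cite{HHCP} restricts to low SNR. (We have not
been able to consult the proofs in \cite{JSAC}, so our comparison is with
\cite{HHCP,Multi}.)

We keep the comparison of demand with supply, which is due to
\cite{HHCP,Multi}, and remove the calculation that precedes it. Only two
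questions about a user matter: 1) Does its demand fall as the price rises?
2) Can it have two optimal demands? The first is settled by adding two
inequalities, and the second by one use of strict concavity. These tools are
classical. The first is the revealed preference proof of the law of demand
\cite{MWG}, and working with shares in place of bids is standard for
aggregative games \cite{CH}. Our contribution is to show that they suffice
for both auctions, without regularity or low SNR.

The second question also reveals a needed correction. A user can be
indifferent between using and not using the relay at one price, its
\emph{cutoff}. We prove the threshold theorem exactly as stated at all other
prices, and we determine the equilibria at the cutoffs as well.
Proposition~\ref{prop:sharp} shows that the statement with no exceptions is
false in every network covered by \cite{HHCP}.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:auction} contains
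the theorem, its proof and two consequences. Section~\ref{sec:examples} gives
examples of the behavior at a cutoff, and Section~\ref{sec:conclusions}
concludes.

\section{System Model and Network Objective}
\label{sec:model}

\subsection{System Model}

We use the model of \cite{HHCP}. A relay $r$ with total power $P$ serves
users $i=1,\dots,I$. User $i$ has a source $s_i$ with power $P_{s_i}$ and a
destination $d_i$. The bandwidth is $W$, the noise level is $\sigma^2$, and
the channel gains are $G_{s_i,d_i}$, $G_{s_i,r}$ and $G_{r,d_i}$. All of
these numbers are positive. Put
\[
\Gamma_i=\frac{P_{s_i}G_{s_i,d_i}}{\sigma^2},\quad
A_i=\frac{P_{s_i}G_{s_i,r}}{\sigma^2},\quad
K_i=\frac{P_{s_i}G_{s_i,r}+\sigma^2}{G_{r,d_i}}.
\]
The direct link has SNR $\Gamma_i$, and relay power $p$ adds the SNR
\begin{equation}
S_i(p)=\frac{A_i\,p}{p+K_i}.
\end{equation}
The cooperative rate minus the direct rate is
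\begin{equation}
h_i(p)=\frac W2\log_2\bigl(1+\Gamma_i+S_i(p)\bigr)-W\log_2(1+\Gamma_i).
\label{eq:exact}
\end{equation}
In the low SNR model used in \cite{HHCP} for the power auction, this is
replaced by
\begin{equation}
h_i(p)=\frac{W}{2\ln2}\bigl(S_i(p)-\Gamma_i\bigr).
\label{eq:low}
\end{equation}
A user may ignore the relay, so its rate increase is
\[
\triangle R_i(p)=\max\{h_i(p),0\}.
\]

\subsection{Network Objective}

An allocation $\boldsymbol p=(p_1,\dots,p_I)\ge0$ is \emph{efficient for the
budget} $Q$ if it maximizes $\sum_i\triangle R_i(p_i)$ subject to
$\sum_ip_i\le Q$. This notion is used only in Corollary~\ref{cor:eff}. We do
not treat the fairness problem of \cite{HHCP}.

\section{Share Auction}
\label{sec:auction}

The two auctions have the following rules.
\begin{itemize}
\item \emph{Information}: A reserve bid $\beta>0$ and a price $\pi>0$ are
public.
\item \emph{Bids}: Each user $i$ chooses $b_i\in[0,\infty)$.
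\item \emph{Allocation}: User $i$ receives the power
\begin{equation}
p_i=\frac{b_i}{\beta+\sum_jb_j}\,P.
\label{eq:alloc}
\end{equation}
\item \emph{Payments}: User $i$ pays $\pi q_i(p_i)$, where $q_i(p)=S_i(p)$ in
the SNR auction and $q_i(p)=p$ in the power auction.
\end{itemize}
The payoff of user $i$ is thus $u_i(p_i,\pi)$, where
\[
u_i(p,\pi)=\triangle R_i(p)-\pi q_i(p).
\]
An NE is a bid vector $\boldsymbol b$ from which no user gains by changing
its own bid.

Throughout, ``either auction'' means the SNR auction with (\ref{eq:exact}),
or the power auction with (\ref{eq:exact}) or (\ref{eq:low}). The proof uses
only two properties of these models on $[0,P]$:
\begin{itemize}
\item[(A)] $h_i$ and $q_i$ are continuous, $q_i$ is strictly increasing, and
$h_i(0)<0=q_i(0)$.
\item[(B)] As a function of $q_i$, the quantity $h_i$ is strictly concave and
has a positive derivative.
\end{itemize}
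Property (A) is clear. Property (B) holds because $\log_2$ and $S_i$ are both
strictly concave with positive derivatives.

\begin{definition}
The \emph{cutoff} of user $i$ is its largest rate increase per billed unit,
\begin{equation}
\bar\pi_i=\max_{0<p\le P}\frac{\triangle R_i(p)}{q_i(p)}.
\label{eq:cutoff}
\end{equation}
An NE obeys the \emph{tie rule} if every user for whom zero is a best
response bids zero.
\end{definition}

The maximum exists because $\triangle R_i$ vanishes near $0$. We never need
its value. The tie rule is the choice made implicitly in the best response
formula of \cite[Theorem~1]{HHCP}.

\subsection{SNR Auction and Power Auction}

\begin{theorem}
\label{thm:main}
In either auction, there is a threshold $\pi_{th}\in[0,\infty)$ such that the
following hold for every price $\pi>0$.
\begin{enumerate}
\item If $\pi>\pi_{th}$, exactly one NE obeys the tie rule. If $\pi$ is not a
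cutoff, there is no other NE.
\item If $\pi<\pi_{th}$, or if $\pi=\pi_{th}$ and $\pi$ is not a cutoff,
there is no NE.
\end{enumerate}
Moreover, $\pi_{th}>0$ if $\triangle R_i(P)>0$ for some user $i$.
\end{theorem}

\begin{IEEEproof}
Let $M_i(\pi)$ be the set of maximizers of $u_i(\cdot,\pi)$ on the closed
interval $[0,P]$. It is nonempty and compact. Define the demands
\[
x_i(\pi)=\min M_i(\pi),\qquad D(\pi)=\sum_ix_i(\pi).
\]

\emph{Step 1: An NE exists if and only if $D(\pi)<P$.}
The rule (\ref{eq:alloc}) is a bijection from bid vectors to allocations
with $\sum_jp_j<P$, and its inverse is
\begin{equation}
b_i=\frac{\beta\,p_i}{P-\sum_jp_j}.
\label{eq:inverse}
\end{equation}
Whatever the others bid, user $i$ can obtain any power in $[0,P)$. By
continuity, the supremum of its payoff there equals the maximum on $[0,P]$.
So the equilibria correspond one-to-one to the allocations with
\begin{equation}
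p_i\in M_i(\pi)\ \text{ for all } i,\qquad \sum_ip_i<P.
\label{eq:NE}
\end{equation}
Such an allocation exists exactly when $D(\pi)<P$.

\emph{Step 2: Demand is non-increasing.}
Let $\pi<\pi'$, $p\in M_i(\pi)$ and $p'\in M_i(\pi')$. Adding
$u_i(p,\pi)\ge u_i(p',\pi)$ and $u_i(p',\pi')\ge u_i(p,\pi')$ gives
\[
(\pi'-\pi)\bigl(q_i(p)-q_i(p')\bigr)\ge0,
\]
so $p\ge p'$. Also, $0\in M_i(\pi)$ exactly when $\pi\ge\bar\pi_i$, so $D$
vanishes at large prices. Therefore
\[
\pi_{th}=\inf\{\pi>0:D(\pi)<P\}
\]
is finite, an NE exists above it, and none exists below it.

\emph{Step 3: A tie occurs only at the cutoff.}
Let $p\in M_i(\pi)$ be positive. Comparison with zero power gives
$\triangle R_i(p)\ge\pi q_i(p)>0$. Hence $\pi\le\bar\pi_i$ and
$\triangle R_i(p)=h_i(p)$. The function $h_i-\pi q_i$ is thus at most
$u_i(\cdot,\pi)$ everywhere and equal to it at $p$, so $p$ maximizes it too.
By (B), it has only one maximizer. So $M_i(\pi)$ has at most one positive
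element, and can contain both this element and $0$ only if $\pi=\bar\pi_i$.
In (\ref{eq:NE}), the tie rule therefore selects $p_i=x_i(\pi)$, and away
from the cutoffs there is no other choice. This proves part 1.

\emph{Step 4: The threshold itself.}
Suppose that $\pi>0$ is not a cutoff and $\pi_n\to\pi$. Since $u_i$ is
continuous, every limit point of $x_i(\pi_n)$ lies in
$M_i(\pi)=\{x_i(\pi)\}$. So $D$ is continuous at $\pi$. If $\pi=\pi_{th}$,
the limit from below gives $D(\pi)\ge P$, which completes part 2.

Finally, let $\triangle R_i(P)>0$. Take $\pi>0$ smaller than both $\bar\pi_i$
and the derivative $dh_i/dq_i$ at $p=P$. Then $x_i(\pi)$ is positive, so it
maximizes $h_i-\pi q_i$, which is strictly increasing on $[0,P]$ by (B).
Thus $x_i(\pi)=P$ and $\pi_{th}\ge\pi>0$.
\end{IEEEproof}

The description (\ref{eq:NE}) is valid at every price. At a cutoff, it says
that each indifferent user may take either of its two optimal powers,
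provided that the total stays below $P$.

\subsection{Comparison with the Original Statement}

Theorem~\ref{thm:main} applies to all networks, so it applies to the
\emph{regular} networks of \cite{HHCP}. These also satisfy the condition for
$\pi_{th}>0$, as we now check. Regularity means that
$\underline\pi_i<\hat\pi_i$ for some $i$. Here $\underline\pi_i$ is
$dh_i/dq_i$ at $p=P$, and $\hat\pi_i$ is the smallest positive root of
$g_i(\pi)$, the value of $h_i-\pi q_i$ at its unconstrained maximum. These
are equations (19) and (20) of \cite{HHCP} for the SNR auction. For the power
auction they are defined there by analogy, with $\hat\pi_i=0$ when
$A_i<\Gamma_i$. When $\hat\pi_i>0$, the function $g_i$ is positive near $0$,
and hence on $(0,\hat\pi_i)$. Regularity therefore gives
\[
0<g_i(\underline\pi_i)=h_i(P)-\underline\pi_i\,q_i(P),
\]
and so $\triangle R_i(P)>0$.

The only qualification we have added to Theorems 2 and 4 of \cite{HHCP} is
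the one at the cutoffs. No proof can dispense with it.

\begin{proposition}
\label{prop:sharp}
In either auction, suppose that $\triangle R_i(P)>0$ for some $i$. Then there
is no number $t$ such that exactly one NE exists at every price $\pi>t$ and
none exists at any price $\pi\le t$.
\end{proposition}

\begin{IEEEproof}
Let user $i$ have the largest cutoff, and let $p>0$ attain the maximum in
(\ref{eq:cutoff}). Then $\bar\pi_i>0$ and $p\in M_i(\bar\pi_i)$. The zero bid
vector is an NE at the price $\bar\pi_i$, so $t$ would have to satisfy
$t<\bar\pi_i$. If $p<P$, then giving $p$ to user $i$ and nothing to the
others is a second NE at that price, by (\ref{eq:NE}). If $p=P$, then Step 2
gives $x_i(\pi)=P$ for all $\pi<\bar\pi_i$, so there is no NE at prices
between $t$ and $\bar\pi_i$. Both cases contradict the choice of $t$.
\end{IEEEproof}

\subsection{Efficiency and Distributed Best Response Updates}

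The same description of the equilibria gives versions of Theorems 5 and 6 of
\cite{HHCP}, without low SNR. The first argument is Everett's Lagrange
multiplier inequality \cite{Everett}, and the second is the usual contraction
in a weighted maximum norm.

\begin{corollary}
\label{cor:eff}
In the power auction, every NE allocation is efficient for the budget that it
uses. If $\pi_{th}>0$ and $D$ is continuous at $\pi_{th}$, then for every
sufficiently small $\delta>0$ some price has a unique NE that uses exactly
$(1-\delta)P$.
\end{corollary}

\begin{IEEEproof}
Let $\boldsymbol p^*$ be an NE allocation, and let $\boldsymbol p\ge0$ satisfy
$\sum_ip_i\le\sum_ip_i^*$. Summing $u_i(p_i,\pi)\le u_i(p_i^*,\pi)$ gives
\[
\sum_i\bigl(\triangle R_i(p_i)-\triangle R_i(p_i^*)\bigr)
\le\pi\sum_i(p_i-p_i^*)\le0.
\]
For the second claim, continuity forces $D(\pi_{th})=P$. Choose
$\pi_1>\pi_{th}$ with no cutoff in $(\pi_{th},\pi_1]$. By Step 4, $D$ is
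continuous on $[\pi_{th},\pi_1]$, and $D(\pi_1)<P$. The intermediate value
theorem and Theorem~\ref{thm:main} finish the proof.
\end{IEEEproof}

Now fix a price with $D=D(\pi)<P$, and write $x_i=x_i(\pi)$. Under the tie
rule, a user's best response is the bid that obtains the power $x_i$.
Simultaneous best response updates are therefore
\begin{equation}
b_i(t+1)=\frac{x_i}{P-x_i}\Bigl(\beta+\sum_{j\ne i}b_j(t)\Bigr).
\label{eq:update}
\end{equation}

\begin{corollary}
In either auction, if $D<P$, then from any initial bids the updates
(\ref{eq:update}) converge geometrically, with ratio at most $D/P$, to the NE
$\boldsymbol b^*$ that obeys the tie rule.
\end{corollary}

\begin{IEEEproof}
Let $e_i(t)=b_i(t)-b_i^*$. Since $e_i(1)=0$ whenever $x_i=0$, there is an
$m\ge0$ with $|e_i(1)|\le mx_i$ for all $i$. The vector $\boldsymbol b^*$ is a
fixed point of (\ref{eq:update}). So if $|e_j(t)|\le cx_j$ for all $j$, then
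\[
|e_i(t+1)|\le cx_i\,\frac{D-x_i}{P-x_i}\le cx_i\,\frac DP.
\]
By induction, $|e_i(t+1)|\le mx_i(D/P)^t$.
\end{IEEEproof}

\section{Numerical Examples}
\label{sec:examples}

We illustrate both exceptions in Theorem~\ref{thm:main} with the SNR auction.
Let $a=2/\sqrt e\approx1.21$, $W=2\ln2$, $P=3/2$ and
$\beta=\sigma^2=P_{s_i}=1$. Give each user the gains $G_{s_i,d_i}=a-1$,
$G_{s_i,r}=2a$ and $G_{r,d_i}=2a+1$. Then
\[
S_i(p)=\frac{2ap}{p+1},\qquad h_i=\ln(a+S_i)-2\ln a.
\]
At $p=1$ we have $S_i=a$, $h_i=1/2$ and $dh_i/dS_i=1/(2a)$, so the tangent
there passes through the origin. Hence $\bar\pi_i=1/(2a)$ and
$M_i(\bar\pi_i)=\{0,1\}$. The network is regular, because
$\underline\pi_i=5/(11a)$, while $g_i(\pi)=a\pi-\ln(a^2\pi)-1$ has smallest
positive root $\hat\pi_i=1/(2a)$.

First consider one user. It demands all of $P$ exactly when
$\pi\le5/(11a)$, so $\pi_{th}=5/(11a)$. At the higher price $1/(2a)$, both
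$b_1=0$ and $b_1=2$ are equilibria. Thus uniqueness at a cutoff needs the tie
rule.

Next consider two users. Below $1/(2a)$ each demands at least $1$, so
$D\ge2>P$ and $\pi_{th}=1/(2a)$. At this price the equilibria are $(0,0)$,
$(2,0)$ and $(0,2)$. Thus an NE can exist at the threshold when the threshold
is a cutoff, even under the tie rule.

\section{Conclusions}
\label{sec:conclusions}

We have proved the threshold theorem for the single-relay SNR and power
auctions without computing best responses. Each bidder can obtain any power
below $P$, so an NE is just a choice of individually optimal powers that sum
to less than $P$. Revealed preference then gives the threshold, and strict
concavity gives uniqueness. The original statement holds at all prices other
than the users' cutoffs, with no regularity or low SNR assumption, and the
equilibria at the cutoffs are given by (\ref{eq:NE}).

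\begin{thebibliography}{9}

\bibitem{Laneman}
J.~N. Laneman, D.~N.~C. Tse, and G.~W. Wornell, ``Cooperative diversity in
wireless networks: Efficient protocols and outage behavior,'' \emph{IEEE
Trans. Inform. Theory}, vol.~50, no.~12, pp.~3062--3080, 2004.

\bibitem{HBH}
J.~Huang, R.~A. Berry, and M.~L. Honig, ``Auction-based spectrum sharing,''
\emph{Mobile Networks and Applications}, vol.~11, no.~3, pp.~405--418, 2006.

\bibitem{HHCP}
J.~Huang, Z.~Han, M.~Chiang, and H.~V. Poor, ``Auction-based distributed
resource allocation for cooperation transmission in wireless networks,'' in
\emph{Proc. IEEE GLOBECOM}, 2007, arXiv:0708.0648.

\bibitem{JSAC}
J.~Huang, Z.~Han, M.~Chiang, and H.~V. Poor, ``Auction-based resource
allocation for cooperative communications,'' \emph{IEEE J. Sel. Areas
Commun.}, vol.~26, no.~7, pp.~1226--1237, 2008.

\bibitem{Multi}
J.~Huang, Z.~Han, M.~Chiang, and H.~V. Poor, ``Auction-based resource
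allocation for multi-relay asynchronous cooperative networks,'' 2008,
arXiv:0801.3097.

\bibitem{Ding}
Z.~Ding, S.~M. Perlaza, I.~Esnaola, and H.~V. Poor, ``Power allocation
strategies in energy harvesting wireless cooperative networks,'' 2013,
arXiv:1307.1630.

\bibitem{MWG}
A.~Mas-Colell, M.~D. Whinston, and J.~R. Green, \emph{Microeconomic Theory}.
Oxford University Press, 1995.

\bibitem{CH}
R.~Cornes and R.~Hartley, ``The geometry of aggregative games,'' Economics
Discussion Paper EDP-0514, University of Manchester, 2005.

\bibitem{Everett}
H.~Everett III, ``Generalized Lagrange multiplier method for solving problems
of optimum allocation of resources,'' \emph{Operations Research}, vol.~11,
no.~3, pp.~399--417, 1963.

\end{thebibliography}

\end{document}
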